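# Cells, Kernels, and the Price of Binning in Goodness-of-Fit Tests

Claude

*Autonomous unpublished manuscript*

We study how powerful a chi-squared test can be when its cells are chosen as well as possible. The cells may be any measurable sets fixed before the data are seen, and the statistic may be any sum of functions of the individual cell counts. The null hypothesis is simple, the alternatives are local and vary on a shrinking spatial scale, and the sample size grows with the dimension $d$ held fixed. For average power under a locally stationary Gaussian prior, we prove a *midpower lemma for cells* that gives the best efficiency within a factor of two, for every null density. This efficiency never exceeds $(16/27)^{d/4}=(0.877\ldots)^d$, and it has exact order $d^{-1/4}(16/27)^{d/4}$ when the correlation function is normal. For minimum power against Neyman's trigonometric alternatives to uniformity, the best efficiency is $(0.863\ldots)^d$ up to a polynomial factor as $d$ grows. A kernel test has efficiency one in both problems. The two bases are sharp Hausdorff–Young constants.

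KEY WORDS: Asymptotic efficiency; Binning index; Choice of cells; Hausdorff–Young inequality; Midpower lemma; Quadratic distance.

## 1. INTRODUCTION

Anyone who applies Pearson's test to continuous data must choose its cells. Mann and Wald (1942) asked how many equiprobable intervals to use on the line. In several dimensions the shapes of the cells must be chosen too.

Kernel tests avoid this choice. Lindsay, Markatou, and Ray (2014), hereafter LMR, treat Pearson's statistic as one of a family of quadratic distances. Their midpower lemma finds the kernel with the largest noncentrality index for a given prior, and their binning index describes a kernel by an equivalent number of bins per coordinate. The comparison raises a basic question. Is a kernel only a convenient substitute for a well-chosen partition, or does it have power that no partition can match?

We answer this question for the following class of tests.

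*Definition 1.* Let $\mathcal A$ be a nonrandom finite measurable partition of the sample space, and let $N_A$ be the number of observations in $A$. A *cell test* rejects when $\sum_{A\in\mathcal A}\psi_A(N_A)>c$. The partition, the real functions $\psi_A$, and $c$ are arbitrary and may depend on $n$.

Pearson's test, its weighted forms, the power divergence tests, the empty cell test, and the largest cell test are all cell tests. We place no condition on the shapes of the cells, their expected counts, or the null distribution of the statistic. A test has efficiency $\epsilon$ if the best of all tests achieves the same limiting power with a fraction $\epsilon$ of the observations.

Section 3 finds the exact limiting power envelope of cell tests on given partitions, under local Gaussian priors with no dominant direction. Section 4 optimizes over partitions when the prior is also locally stationary. Within a factor of two, this reduces to a variational problem for a single cell. Section 5 shows that the efficiency is then at most $\sqrt{2/3}$ on the line and at most $\gamma^d$ in general, and that the base $\gamma$ cannot be lowered. Section 6 treats minimum power against trigonometric alternatives to the uniform distribution, where the exact base is a smaller number $\gamma_*$. With $1/p+1/p'=1$, these numbers are

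$$C_p=\frac{p^{1/p}}{(p')^{1/p'}},\qquad \gamma=C_{4/3}=(16/27)^{1/4},\qquad \gamma_*=\min_{1<p\le 2}C_p=0.863\ldots. \tag{1}$$

In every statement about large $d$, the limit in $n$ is taken first.

Earlier work largely fixes the form of the cells. Kallenberg, Oosterhoff, and Schriever (1985) study their number. Holst (1972) compares additive statistics on given cells, and Dang et al. (2023) and Kipnis (2026) obtain sharp results for a given multinomial null. Binned chi-squared statistics attain minimax *rates* for smooth densities (Ingster and Suslina 2003; Arias-Castro, Pelletier, and Saligrama 2018; Balakrishnan and Wasserman 2019), so rates do not separate binning from smoothing. Comparisons of sliding windows with a fixed grid of intervals go back to Bickel and Rosenblatt (1973) and Hall (1985). We know of no earlier efficiency bound that holds over all partitions.

## 2. KERNEL TESTS AS THE BENCHMARK

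We observe iid $X_1,\ldots,X_n$ and test a null distribution $G$ at asymptotic level $\alpha\in(0,1)$. Alternatives have the form $dF_h=(1+h)\,dG$ with $\int h\,dG=0$. Inner products and unmarked norms refer to $L^2(G)$ or $L^2(G\times G)$, and $\|K\|_{op}$ is the operator norm of a kernel. Dependence on $n$ is usually suppressed.

*Definition 2.* A sequence of priors is *regular* if $h$ is a centered Gaussian element of a finite-dimensional space $V_n$ of bounded mean-zero functions, and its covariance $B(x,y)=Eh(x)h(y)$ satisfies

$$n\|B\|/\sqrt2\to\nu<\infty,\qquad n\|B\|_{op}\to0,\qquad \|h\|_\infty\to0\ \text{ in probability}.$$

Average power is computed conditionally on $\|h\|_\infty\le1/4$, an event whose probability tends to one. The covariance $B$ is the kernel selected by the midpower lemma of LMR, and $\nu$ is its limiting noncentrality index.

Call a sequence of nonnegative definite kernels *diffuse* if

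$$n\|K\|/\sqrt2\to\sigma<\infty,\qquad n\|K\|_{op}\to0,\qquad \sup|K|\to0.$$

The covariance of a regular prior is diffuse. Let $S(K)=\sum_{i<j}K^{\rm ctr}(X_i,X_j)$, where $K^{\rm ctr}$ is $K$ centered under $G$. The *$K$-test* rejects when $S(K)>z_\alpha n\|K\|/\sqrt2$. It is unchanged when $K$ is multiplied by a positive constant.

*Lemma 1.* Let $K$ be diffuse, and let $h=h_n$ be nonrandom with $\|h\|_\infty\to0$ and $n^2\langle h,Kh\rangle/2\to\mu$. Under $F_h$, $S(K)$ converges in law to $N(\mu,\sigma^2)$ if $\mu<\infty$, and tends to infinity in probability if $\mu=\infty$.

*Proposition 1.* Let the prior be regular.

(a) If $K$ is diffuse with $\sigma>0$, the $K$-test has asymptotic level $\alpha$ and average power
$$\Phi\left(\frac{n\langle K,B\rangle}{\sqrt2\,\|K\|}-z_\alpha\right)+o(1).$$

(b) Every test of asymptotic level $\alpha$ has average power at most $\Phi(\nu-z_\alpha)+o(1)$. If $\nu>0$, the $B$-test attains this bound.

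These results are of a familiar type (Ermakov 1991; Ingster and Suslina 2003), and we prove them in the Appendix. When $\nu>0$, we say that a test has *efficiency* at least $\epsilon$ if its power is at least $\Phi(\epsilon\nu-z_\alpha)+o(1)$. Efficiency at most $\epsilon$ is defined in the same way. Since $\nu$ is proportional to $n$, efficiency is a ratio of sample sizes.

## 3. THE POWER OF A GIVEN PARTITION

Ignore cells of null probability zero. Put $e_A=1_A/\sqrt{G(A)}$ and $B(A,A)=\iint_{A\times A}B\,dG\,dG$, and define

$$D(B,\mathcal A)^2=\sum_{A\in\mathcal A}\langle e_A,Be_A\rangle^2=\sum_{A\in\mathcal A}\left\{\frac{B(A,A)}{G(A)}\right\}^2 .$$

As a function of the kernel, $D$ is a seminorm, and Bessel's inequality gives $D(B,\mathcal A)\le\|B\|$. Pearson's kernel is $P=\sum_Ae_A\otimes e_A$, the projection onto functions that are constant on cells.

The counts also carry information through the covariances between different cells. The next theorem shows that no cell test can use it.

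*Theorem 1.* On any sample space, let the prior be regular and let $nD(B,\mathcal A)/\sqrt2\to\nu_0$. Every cell test on $\mathcal A$ of asymptotic level $\alpha$ has average power at most $\Phi(\nu_0-z_\alpha)+o(1)$. If $\nu_0>0$, a weighted chi-squared test in $U$-statistic form attains the bound.

*Proof.* We construct a less informative prior under which the test has the same limiting power, and then apply Proposition 1(b).

*Step 1: a new prior.* Fix $L$, and color the cells independently and uniformly with $L$ colors. Two distinct cells share a color with probability $1/L$. Hence some coloring satisfies

$$\sum_{A,A'\text{ of the same color}}\langle e_A,Be_{A'}\rangle^2\le D(B,\mathcal A)^2+\|B\|^2/L. \tag{2}$$

Fix this coloring, and let $\mathcal X_l$ be the union of the cells of color $l$, omitting unused colors. Let $P_l$ project onto the functions that are constant on cells, vanish off $\mathcal X_l$, and have mean zero. Let $P_0$ project onto the functions that are constant on each $\mathcal X_l$. Then $P=P_0+\sum_{l\ge1}P_l$.

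Take independent copies $h^{(1)},\ldots,h^{(L)}$ of $h$, and set $h^*=\sum_{l\ge1}P_lh^{(l)}$. Its covariance is $B^*=\sum_{l\ge1}P_lBP_l$. We have $\|B^*\|_{op}\le\|B\|_{op}$ and $\|h^*\|_\infty\le2\max_l\|h^{(l)}\|_\infty$, and $\|B^*\|^2$ is at most the left side of (2). Along subsequences the new prior is therefore regular, with index at most $(\nu_0^2+\nu^2/L)^{1/2}$.

*Step 2: removing the color totals.* Suppose $f,f'\ge1/2$ are densities with respect to a probability measure. Subadditivity of squared Hellinger distance shows that samples of size $k$ from them satisfy

$$\text{total variation distance}\le (k/2)^{1/2}\|f-f'\|_{L^2}. \tag{3}$$

The counts have the same law under $F_h$ and $F_{Ph}$. Also $nE\|P_0h\|^2\le nL\|B\|_{op}\to0$. By (3), replacing $h$ with $h^\circ=\sum_{l\ge1}P_lh$ changes the average power by $o(1)$.

Under both $F_{h^\circ}$ and $F_{h^*}$, the numbers $n_l$ of observations in the sets $\mathcal X_l$ have their null joint distribution. Condition on these numbers. The test statistic is $T_1+\cdots+T_L$, where $T_l$ collects the cells of color $l$. Under $F_{h^\circ}$ the $T_l$ are independent, with laws that we denote by $\mu_l(h)$. Under $F_{h^*}$ they are independent with laws $\mu_l(h^{(l)})$.

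*Step 3: the laws $\mu_l(h)$ hardly depend on $h$.* Fix a half-line $I$. On the convex set $\{h\in V_n:\|h\|_\infty\le1/4\}$, (3) shows that $h\mapsto\mu_l(h)(I)$ is Lipschitz with squared constant $n_l/\{2G(\mathcal X_l)\}$. Extend $\mu_l$ to $V_n$ by composing it with the nearest-point projection onto that set. This preserves the constant, so the Gaussian Poincaré inequality gives

$$\operatorname{var}_h\{\mu_l(h)(I)\}\le \frac{n_l\|B\|_{op}}{2G(\mathcal X_l)} .$$

Let $\bar\mu_l=E_h\mu_l(h)$, and let $d_K$ denote Kolmogorov distance. For any integer $k$, $d_K(\mu_l(h),\bar\mu_l)$ is at most $1/k$ plus the largest discrepancy on the open and closed half-lines ending at the $j/k$ quantiles of $\bar\mu_l$. There are at most $2k$ such half-lines, and $En_l=nG(\mathcal X_l)$. Averaging over $h$ and $n_l$ yields

$$E\,d_K(\mu_l(h),\bar\mu_l)\le 1/k+(kn\|B\|_{op})^{1/2}.$$

Thus the left side tends to zero.

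*Step 4: conclusion.* Kolmogorov distance is subadditive under convolution. Under either prior, the conditional law of $\sum T_l$ is therefore within $o(1)$, in expected Kolmogorov distance, of $\bar\mu_1*\cdots*\bar\mu_L$. The two average powers differ by $o(1)$. Apply Proposition 1(b) to $h^*$, and let $L\to\infty$.

For attainment, take $K=\sum_Ac_Ae_A\otimes e_A$ with $c_A=\langle e_A,Be_A\rangle$. Then $\|K\|_{op}\le\|B\|_{op}$, $\sup|K|\le\sup|B|$, and $\langle K,B\rangle=\|K\|^2=D(B,\mathcal A)^2$. Proposition 1(a) gives the stated power. The $K$-test is a cell test because $\sum_{i<j}\{1_A(X_i)-G(A)\}\{1_A(X_j)-G(A)\}$ is a function of $N_A$. □

## 4. A MIDPOWER LEMMA FOR CELLS

### 4.1 Locally Stationary Alternatives

Now let $G$ have a fixed density $g$ on $\mathbb R^d$. We write $|A|$ for Lebesgue measure and $\|\cdot\|_p$ for Lebesgue norms. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$.

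*Definition 3.* A regular prior with $\nu>0$ is *locally stationary* if there are sequences $r>0$ and $J\to\infty$ such that

$$r^{-2}B(x,x+z/J)\{g(x)g(x+z/J)\}^{1/2}\to w(x)b(z)\quad\text{in }L^2(\mathbb R^{2d}). \tag{4}$$

Here $w\ge0$, $\|w\|_2=1$, and the *shape* $b$ is a nonzero even function with $\hat b\ge0$. The *uniform case* is that in which $g$ and $w$ are both the indicator of the unit cube.

Such alternatives have features of width $1/J$, and their strength may vary with location. A change of variables gives $\|B\|\sim\beta$, where $\beta=r^2J^{-d/2}\|b\|_2$.

*Example 1.* Let $G$ be uniform on the unit cube, and let $f$ be a centered normal density or the uniform density on the unit ball. Put

$$B(x,y)=r^2J^{-d}\sum_{j\in\mathbb Z^d,\ 0<|j|\le J^2}f(j/J)e^{2\pi ij\cdot(y-x)} .$$

Suppose $nr^2J^{-d/2}$ has a finite positive limit and $r^2\log J\to0$. Then $n\|B\|_{op}=O(J^{-d/2})$. Bernstein's inequality for trigonometric polynomials reduces $\|h\|_\infty$, within a factor of two, to a maximum over $J^{O(1)}$ points. Hence $\|h\|_\infty=O_P(r\sqrt{\log J})$, and the prior is regular.

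Riemann sums show that (4) holds almost everywhere with $\hat b=f$, and Parseval's identity shows that the norms converge. So (4) holds in $L^2$. When $f$ is normal, the optimal $B$-test is a normal kernel test on the torus, apart from the negligible truncation.

### 4.2 The Optimal Cell

For a bounded set $A$ of positive measure, define

$$\lambda(b,A)=\frac{\iint_{A\times A}b(y-x)\,dx\,dy}{\|b\|_2\,|A|^{3/2}},\qquad \lambda(b)=\sup_A\lambda(b,A).$$

Let $\mathrm{eff}_{\rm av}$ be the supremum of the efficiencies of cell tests, over all partitions and all statistics.

*Theorem 2* (Midpower Lemma for Cells). For every null density and every locally stationary prior with shape $b$,

$$\tfrac12\lambda(b)\le \mathrm{eff}_{\rm av}\le\lambda(b).$$

In the uniform case, Pearson's ordinary test with suitable equiprobable cells has efficiency at least $0.43\,\lambda(b)$.

For the proof, write $Q(A)=r^2\iint_{A\times A}b(J(y-x))\,dx\,dy$. This is a nonnegative quadratic form in $1_A$, and scaling gives

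$$Q(A)=\beta\,\lambda(b,JA)\,|A|^{3/2}. \tag{5}$$

A good cell need not tile space. We therefore lay down random translates and assign each point to the first translate that covers it. This device is familiar from geometric hashing (Andoni and Indyk 2006).

*Lemma 2.* Let $\Omega$ and $A$ be bounded sets of positive measure with $\lambda(b,A)>0$. Put $v=|A|J^{-d}$ and fix $u>0$. There are disjoint sets $A_1,\ldots,A_m\subset\Omega$, each of volume at most $v$, such that

$$\sum_iQ(A_i)\ge\left\{\frac{1-e^{-2u}}2+o(1)\right\}\beta\,\lambda(b,A)\,v^{1/2}|\Omega| .$$

If $\Omega$ is the unit cube and $u=1$, one may take $m=\lfloor1/v\rfloor$.

*Proof.* Choose a cube $\Omega^+$ containing $\Omega-A/J$. When $\Omega$ is the unit cube, choose it with volume tending to one. Draw $m\sim u|\Omega^+|/v$ independent uniform points $t_i$ in $\Omega^+$. Let $A_i$ be the part of $\Omega\cap(t_i+A/J)$ not covered by earlier translates.

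Given $t_i$, the expectation of $1_{A_i}$ is $(1-v/|\Omega^+|)^{i-1}$ times the indicator of $\Omega\cap(t_i+A/J)$. Jensen's inequality gives

$$E\sum_iQ(A_i)\ge\frac1{|\Omega^+|}\sum_{i=1}^m\left(1-\frac v{|\Omega^+|}\right)^{2i-2}\int Q\{\Omega\cap(t+A/J)\}\,dt .$$

The factor before the integral is asymptotic to $(1-e^{-2u})/(2v)$. The integral equals

$$r^2J^{-2d}\int b(z)\,|A\cap(A+z)|\,|\Omega\cap(\Omega+z/J)|\,dz\sim|\Omega|\,Q(A/J).$$

Use (5), and choose a realization that is at least as good as the mean. □

We also need a theorem of Dvoretzky, Wald, and Wolfowitz (1951), which we call *purification*. On a nonatomic space, let $a_1,\ldots,a_m\ge0$ be functions with sum one, and let $V$ be a finite-dimensional space of integrable functions. Then there is a partition $U_1,\ldots,U_m$ with $\int_{U_i}f=\int a_if$ for every $i$ and every $f\in V$.

*Proof of Theorem 2.* Fix $\delta\in(0,1)$. By (4), $w$ vanishes almost everywhere on $\{g=0\}$. We can therefore choose finitely many disjoint bounded sets $\Omega_k$ of positive measure, with constants $g_k>0$ and $w_k\ge0$, such that

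$$g_k\le g\le(1+\delta)g_k\ \text{ on }\Omega_k,\qquad \Big\|w-\sum_kw_k1_{\Omega_k}\Big\|_2\le\delta .$$

Define

$$B'(x,y)=\frac{r^2b(J(y-x))}{g(x)g(y)}\sum_kw_kg_k1_{\Omega_k}(x)1_{\Omega_k}(y),$$

with the value zero off the sets $\Omega_k\times\Omega_k$. Translation is continuous in $L^2$, so the rescaling (4) of $B'$ converges to $b(z)\sum_kw_k\{g_k/g(x)\}1_{\Omega_k}(x)$. Thus $\|B-B'\|\le\{3\delta+o(1)\}\beta$. The same bound holds for $|D(B,\mathcal A)-D(B',\mathcal A)|$, uniformly in $\mathcal A$.

*Upper bound.* For any cell $A$ we have $B'(A,A)=\sum_kw_kg_kQ(A\cap\Omega_k)$. Since $\sum_kg_k|A\cap\Omega_k|\le G(A)$, (5) implies

$$0\le\frac{B'(A,A)}{G(A)}\le\beta\lambda(b)\max_kw_k|A\cap\Omega_k|^{1/2}.$$

Squaring and summing over cells gives $D(B',\mathcal A)^2\le\beta^2\lambda(b)^2\sum_kw_k^2|\Omega_k|$. Letting $\delta\to0$, we obtain

$$\sup_{\mathcal A}D(B,\mathcal A)\le\{\lambda(b)+o(1)\}\|B\| . \tag{6}$$

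Theorem 1, applied along subsequences, proves the upper bound.

*Lower bound.* Apply Lemma 2 in each $\Omega_k$, and make everything left over into one further cell. By the Cauchy–Schwarz inequality, the cells in $\Omega_k$ contribute to $D(B',\mathcal A)^2$ at least

$$\frac{w_k^2}{(1+\delta)^2}\sum_i\frac{Q(A_i)^2}{|A_i|^2}\ge\frac{w_k^2}{(1+\delta)^2}\,\frac{\{\sum_iQ(A_i)\}^2}{v|\Omega_k|}.$$

Insert the bound of Lemma 2 and sum over $k$. Taking $\delta$ small, $u$ large, and $A$ nearly optimal makes $\liminf D(B,\mathcal A)/\|B\|$ exceed any given number below $\lambda(b)/2$. The weighted test of Theorem 1 attains this efficiency.

*Equiprobable cells.* In the uniform case take $B'=r^2b(J(y-x))$, so that $\|B-B'\|=o(\beta)$. Use Lemma 2 with $u=1$ and $m=\lfloor1/v\rfloor$. Since $\sum|A_i|^2\le v$,

$$\sum_iB(A_i,A_i)=\sum_iQ(A_i)+o(\beta v^{1/2}).$$

Let $U$ be the uncovered set. If $|U|=0$, the cells are already equiprobable. Otherwise put $a_i=(1/m-|A_i|)/|U|$. These constants are nonnegative and sum to one. Purify them on $U$, with respect to $V_n$ and the constants, to obtain sets $U_i$. Each cell $A_i'=A_i\cup U_i$ has probability $1/m$, and

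$$\sum_iB(U_i,U_i)=\sum_ia_i^2B(U,U)\le\|B\|_{op}\sum_ia_i^2|U|\le\|B\|_{op}/m=o(\beta v^{1/2}).$$

By the triangle inequality, $\sum_iB(A_i',A_i')$ obeys the lower bound of Lemma 2.

For equiprobable cells, Pearson's statistic is an increasing affine function of $S(P)$. The kernel $P/(n\sqrt m)$ is diffuse provided that $\sqrt m/n\to0$. This holds because $\sqrt m/n\asymp r^2$, and (4) together with $\sup|B|\to0$ forces $r\to0$. By Proposition 1(a), the efficiency is at least the lower limit of

$$\frac{\langle P,B\rangle}{\|P\|\,\|B\|}=\frac{\sqrt m\sum_iB(A_i',A_i')}{\|B\|}\ge\frac{1-e^{-2}}2\,\lambda(b,A)+o(1).$$

Finally, $(1-e^{-2})/2>0.43$. □

On the line the factor of two can be removed.

*Corollary 1.* In the uniform case with $d=1$, suppose $b(z)$ is nonincreasing in $|z|$. Then $\mathrm{eff}_{\rm av}=\lambda(b)$. The same supremum is obtained if only Pearson's tests with equal intervals are allowed.

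*Proof.* By Riesz's rearrangement inequality, it suffices to consider intervals $A$ in the definition of $\lambda(b)$. With $m\sim J/|A|$ equal intervals, (5) shows that $\langle P,B\rangle/(\|P\|\|B\|)\to\lambda(b,A)$. □

## 5. CELLS IN HIGHER DIMENSIONS

Let $\omega_d$ be the volume of the unit ball. For independent uniform points $Y_1,Y_2,Y_3$ in that ball, put

$$\kappa_d^2=\Pr(|Y_1+Y_2-Y_3|\le1).$$

This is the normalized additive energy of the ball, whose exponential order is known (Shao 2014). Below, $c$ and the constants implied by $\asymp$ are positive and do not depend on $d$.

*Theorem 3.*

(a) Every shape satisfies $\lambda(b)\le\kappa_d\le\gamma^d$. Moreover, $\kappa_d\asymp d^{-1/4}\gamma^d$.

(b) If $b(z)=\exp(-|z|^2/2s^2)$, then $\lambda(b)\ge c\kappa_d$. Hence $\mathrm{eff}_{\rm av}\asymp d^{-1/4}(16/27)^{d/4}$ for every null density and every locally stationary prior with this shape.

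(c) Suppose $\hat b$ is a nonincreasing function of $|\xi|$, and some shell $\rho_0\le|\xi|\le2\rho_0$ carries at least half of $\int\hat b^2$. Then $\lambda(b)\ge cd^{-1}\gamma^d$.

We use two classical facts. The first is the sharp Hausdorff–Young inequality of Beckner (1975):

$$\|\hat f\|_{p'}^2\le C_p^d\,\|f\|_p^2,\qquad 1<p\le2. \tag{7}$$

The second concerns a centered ball $A$ of radius $R$. Its Fourier transform is $|A|\Lambda(2\pi R|\xi|)$, where $\Lambda(t)=\Gamma(d/2+1)(2/t)^{d/2}\mathcal J_{d/2}(t)$ and $\mathcal J$ is the Bessel function. The function $\Lambda$ is positive and decreasing on $[0,d/2]$. Fix $x\in(0,1)$, put $y=(1-x^2)^{1/2}$, and suppose that $2\pi R\rho=xd/2$. Debye's expansion (Watson 1944, sec. 8.4) and Stirling's formula give, as $d\to\infty$,

$$\Lambda(xd/2)^2\sim\frac1y\left(\frac{2e^{y-1}}{1+y}\right)^d,\qquad |A|\,\omega_d\rho^d\sim\frac{(ex/2)^d}{\pi d}. \tag{8}$$

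*Proof of Theorem 3.* (a) Let $a_A(z)=|A\cap(A+z)|$. The numerator of $\lambda(b,A)$ is $\int ba_A$, so $\lambda(b,A)\le\|a_A\|_2/|A|^{3/2}$. Now

$$\|a_A\|_2^2=\iiint1_A(x_1)1_A(x_2)1_A(x_3)1_A(x_1+x_2-x_3)\,dx_1\,dx_2\,dx_3 .$$

By the rearrangement inequality of Brascamp, Lieb, and Luttinger (1974), this does not decrease when $A$ is replaced by the centered ball of the same volume. Hence $\lambda(b)\le\kappa_d$. Since $\|a_A\|_2=\|\hat1_A\|_4^2$, (7) with $p=4/3$ gives $\kappa_d\le\gamma^d$.

For the unit ball, $a_A(z)=\omega_da(|z|)$, where

$$a(t)=c_d\int_{t/2}^1(1-u^2)^{(d-1)/2}du,\qquad c_d=2\omega_{d-1}/\omega_d\asymp\sqrt d .$$

Comparison with the integral of $u(1-u^2)^{(d-1)/2}$ shows that

$$1\le\frac{(d+1)\,a(t)}{c_d(1-t^2/4)^{(d+1)/2}}\le\frac2t,\qquad 0<t<2. \tag{9}$$

We have $\kappa_d^2=d\int_0^2a(t)^2t^{d-1}dt$. On $[0,2]$ the function $t(1-t^2/4)$ has a unique, nondegenerate maximum at $t_0=2/\sqrt3$, with value $\gamma^2$. Laplace's method and (9) give $\kappa_d^2\asymp d^{-1/2}\gamma^{2d}$.

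(b) Rescaling $b$ does not change $\lambda(b)$, so take $s^2=8/(3d)$ and let $A$ be the unit ball. Let $f_1$ and $f_2$ be the densities of $|z|$ when $z$ has density $a_A^2/\|a_A\|_2^2$ and $b^2/\|b\|_2^2$, respectively. Then $\lambda(b,A)=\kappa_d\int(f_1f_2)^{1/2}$.

On the interval $|t-t_0|\le1/(2\sqrt d)$, (9) and part (a) give $f_1\asymp\sqrt d$. The same holds for $f_2$, which is proportional to $t^{d-1}e^{-3dt^2/8}$. So the integral is bounded below, and Theorem 2 completes the proof.

(c) Divide the shell into $d$ shells whose outer and inner radii have ratio $2^{1/d}$. One of them, with inner radius $\rho$, carries at least $\|b\|_2^2/(2d)$. Its volume is $\omega_d\rho^d$. By monotonicity, $\hat b\ge\|b\|_2(2d\,\omega_d\rho^d)^{-1/2}$ on $|\xi|\le\rho$. For the ball in (8),

$$\lambda(b,A)=\frac{\int\hat b\,|\hat1_A|^2}{\|b\|_2|A|^{3/2}}\ge(2d)^{-1/2}\,(|A|\omega_d\rho^d)^{1/2}\,\Lambda(xd/2)^2 .$$

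With $x=\sqrt3/2$ and $y=1/2$, the right side has order $d^{-1}\gamma^d$. □

The binning index of LMR refers to cells that are Cartesian products. These are exponentially worse than the best cells in the cases covered by Theorem 3(b) and (c). One might also pool the statistics from several partitions, but full efficiency then requires exponentially many of them.

*Corollary 2.* Let the prior be locally stationary.

(a) In the uniform case, a cell test whose cells are products of measurable subsets of the line has efficiency at most $(2/3)^{d/2}$.

(b) Fix $k$. Let $K=K_1+\cdots+K_k$ be diffuse with $\sigma>0$, where each $K_j$ has the form $\sum_{A\in\mathcal A_j}c_{jA}e_A\otimes e_A$ with $c_{jA}\ge0$. Then the $K$-test has efficiency at most $\sqrt k\,\kappa_d$.

*Proof.* (a) For a product set, $\|a_A\|_2/|A|^{3/2}$ factors over the coordinates. It is therefore at most $\kappa_1^d=(2/3)^{d/2}$. Use this bound in place of $\lambda(b)$ in the proof of (6), with the cube as the only $\Omega_k$.

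(b) We have $\langle K_j,B\rangle\le\|K_j\|D(B,\mathcal A_j)$. Since $\langle K_i,K_j\rangle\ge0$, also $\sum_j\|K_j\|\le\sqrt k\|K\|$. Apply (6) and Proposition 1(a). □

Direct integration gives $\kappa_1^2=2/3$, $\kappa_2^2=1-16/(3\pi^2)$, and $\kappa_3^2=34/105$. Table 1 uses these values for $d\le3$, and the cruder bound $\gamma^d$ for $d=8$ and $16$.

Table 1. Upper bounds on the efficiency of cell tests under locally stationary priors

| Dimension | 1 | 2 | 3 | 8 | 16 |
|---|---|---|---|---|---|
| Any cells, any null density | 0.817 | 0.678 | 0.570 | 0.352 | 0.124 |
| Product cells, uniform case | 0.817 | 0.667 | 0.545 | 0.198 | 0.040 |

## 6. MINIMUM POWER: A DETAILED STUDY

### 6.1 Neyman's Alternatives

Mann and Wald judged a partition by its minimum power over a class of alternatives. We now apply that criterion to a multivariate form of the smooth alternatives of Neyman (1937).

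Let $G$ be uniform on the unit cube, regarded as a torus. Let $V$ be the space of real trigonometric polynomials with frequencies $0<|j|\le J$. Write $N\sim\omega_dJ^d$ for its dimension and $\Pi$ for its projection kernel. The alternatives are

$$\mathcal H=\{h\in V:\ \|h\|\ge r,\ \|h\|_\infty\le\eta\},$$

where

$$J\to\infty,\qquad\eta\to0,\qquad r^2\log J=o(\eta^2),\qquad nr^2/\sqrt{2N}\to\nu\in(0,\infty). \tag{10}$$

By Lemma 1, Neyman's test, which is the $\Pi$-test, has minimum power $\Phi(\nu-z_\alpha)+o(1)$. No test does better. Indeed, as in Example 1, the prior with covariance $(1+\delta)r^2\Pi/N$ is regular and gives $\mathcal H$ probability tending to one, so Proposition 1(b) applies for every $\delta>0$.

In this section efficiency refers to minimum power over $\mathcal H$. We write $\mathrm{eff}_{\min}$ for its supremum over cell tests. We first compare the two standard choices.

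*Proposition 2.* Assume (10). A periodized normal kernel test has efficiency at least $\{(d/2e)^{d/2}/\Gamma(d/2+1)\}^{1/2}$, which is asymptotic to $(\pi d)^{-1/4}$. Every cell test on a regular grid of cubes has efficiency at most $(\omega_d/2^d)^{1/2}$.

*Proof.* Let $K$ have Fourier coefficients $\exp(-d|j|^2/4J^2)$. Then $\|K\|^2\sim J^d(2\pi/d)^{d/2}$, and $\langle h,Kh\rangle\ge e^{-d/4}r^2$ on $\mathcal H$. Apply Lemma 1 to $K/(nJ^{d/2})$.

Now consider a grid with $k\ge2$ cells per side, the case $k=1$ being trivial. The functions $\exp(2\pi ijx_1)$ with $j=\lfloor k/2\rfloor$ and $j=-\lceil k/2\rceil$ have proportional vectors of cell integrals. Some nonzero combination of them therefore integrates to zero on every cell. If $\lceil k/2\rceil\le J$, its real or imaginary part can be scaled to a member of $\mathcal H$ with supremum at most $2r$. The power at that alternative equals the size.

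Otherwise $k>2J-2$. For $B=r^2\Pi/N$ we have $|B|\le r^2$, so $D(B,\mathcal A)^2/\|B\|^2\le Nk^{-d}\le\omega_d/2^d+o(1)$. Apply Theorem 1 to $(1+\delta)B$, and let $\delta\to0$. □

For $d=16$ these two bounds are about $0.37$ and $0.0019$. The efficiency of a grid decays faster than exponentially in $d$. The best cells do far better.

### 6.2 The Best Cells

*Theorem 4.* Assume (10). For all sufficiently large $d$,

$$c\,d^{-3/2}\gamma_*^d\le\mathrm{eff}_{\min}\le3\gamma_*^d .$$

The upper bound holds for every $d$. The lower bound is achieved by Pearson's ordinary test with equiprobable measurable cells.

*Proof.* Write $1/p=(1+y)/2$. The derivative of $\log C_p$ with respect to $y$ is $-1-\frac12\log\{(1-y^2)/4\}$. The minimum in (1) therefore occurs at $y=(1-4/e^2)^{1/2}=0.677\ldots$, where

$$\gamma_*=2e^{y-1}/(1+y).$$

Fix this $y$ and $p$. With $x=2/e$, (8) gives $\Lambda(d/e)^2\asymp\gamma_*^d$.

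*Upper bound.* Call a cell large if its volume exceeds $2/N$, and small otherwise. There are fewer than $N/2$ large cells. The members of $V$ that integrate to zero on all of them form a subspace of dimension $N'\ge N/2$. Let $\Pi'$ be its projection, and use the Gaussian prior with covariance $\tilde B=(1+\delta)r^2\Pi'/N'$.

Put $B=r^2\Pi/N$. Then $2(1+\delta)B-\tilde B$ is nonnegative definite. As in Example 1, the prior is regular and gives $\mathcal H$ probability tending to one. The large cells contribute nothing to $D(\tilde B,\mathcal A)$. By Example 1, $B$ is within $o(\beta)$ in norm of $r^2b(J(y-x))$, where $\hat b$ is the uniform density on the unit ball. Using (5), we get

$$D(\tilde B,\mathcal A)\le2(1+\delta)\beta\Big\{\sup_{A\text{ small}}\lambda(b,JA)+o(1)\Big\}.$$

For any bounded set $A'$, Hölder's inequality and (7) give

$$\lambda(b,A')=\frac{\int_{|\xi|\le1}|\hat1_{A'}|^2}{\omega_d^{1/2}|A'|^{3/2}}\le\frac{\omega_d^{1-2/p'}C_p^d|A'|^{2/p}}{\omega_d^{1/2}|A'|^{3/2}}=\gamma_*^d\,(\omega_d|A'|)^{y-1/2}.$$

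For small cells, $\omega_d|JA|\le2+o(1)$. Since $0<y-1/2<1/2$ and $2\sqrt2<3$, Theorem 1 proves the upper bound.

*Lower bound, Step 1: a finite design.* Let $J_0=d^{3/2}$. Let $\mathcal T$ be the space of complex trigonometric polynomials with frequencies $|j|\le J_0+\sqrt d/2$. Its dimension $N_0$ satisfies

$$N_0\le\omega_d(J_0+\sqrt d)^d\le e\,\omega_dJ_0^d .$$

Let $A_0$ be the ball of radius $R_0=d/(2\pi eJ_0)$. Draw $m_0=\lceil d^3\omega_dJ_0^d\rceil$ independent uniform points $t_i$ on the torus. By (8), $m_0|A_0|\sim d^2/\pi$. We claim that, for large $d$, the following statements hold together with positive probability:

$$\frac1{m_0}\sum_i|f(t_i)|^2\ge\frac12\|f\|^2\ \text{ for all }f\in\mathcal T,\qquad \sup_x\sum_i1_{t_i+A_0}(x)\le21\,m_0|A_0| . \tag{11}$$

The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) applies to $m_0$ independent nonnegative definite $N_0\times N_0$ matrices with mean $I$ and norm at most $N_0$. It says that their average has an eigenvalue below $1/2$ with probability at most $N_0\exp(-m_0/8N_0)$. Take these matrices to be the outer products of the vectors of characters evaluated at the $t_i$. Since $\log N_0=O(d\log d)$ and $m_0/N_0\ge d^3/e$, the first statement fails with probability tending to zero.

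For the second, take an $(R_0/d)$-net of the torus with $e^{O(d\log d)}$ points. Every translate of $A_0$ lies in a ball of radius $(1+1/d)R_0$ about a net point. The number of $t_i$ in such a ball is binomial with mean at most $e\,m_0|A_0|$. It exceeds $21m_0|A_0|$ with probability at most $(e^2/21)^{21m_0|A_0|}$, which is exponentially small in $d^2$. A union bound proves the claim. Fix points satisfying (11).

*Step 2: repetition at a finer scale.* We repeat the design periodically, as in multicoset sampling (Venkataramani and Bresler 2000). Let $\ell=\lceil J/J_0\rceil$ and $A=A_0/\ell$. List the $m=m_0\ell^d$ points $(t_i+k)/\ell$, $k\in\{0,\ldots,\ell-1\}^d$, as $x_1,\ldots,x_m$. By (11), no point of the torus lies in more than $21m|A|$ of the balls $x_i+A$.

Sorting frequencies by their residues modulo $\ell$, write any $f\in V$ as

$$f(x)=\sum_je^{2\pi ij\cdot x}f_j(\ell x),\qquad j\in\mathbb Z^d\cap(-\ell/2,\ell/2]^d .$$

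Each $f_j$ belongs to $\mathcal T$, and $\sum_j\|f_j\|^2=\|f\|^2$. Orthogonality of characters gives $\ell^{-d}\sum_k|f((t+k)/\ell)|^2=\sum_j|f_j(t)|^2$. So (11) implies

$$\frac1m\sum_{i=1}^mf(x_i)^2\ge\frac12\|f\|^2\qquad\text{for all }f\in V. \tag{12}$$

*Step 3: the cells.* Put $M=21m$, and let $a_i=1_{x_i+A}/(M|A|)$ for $i\le m$. The sum of these functions is at most one. Add $20m$ copies of $(1-\sum_{i\le m}a_i)/(20m)$. This gives $M$ nonnegative functions with sum one, each with integral $1/M$. Purify them with respect to $V$ and the constants to obtain $M$ equiprobable cells.

For $h\in V$, let $\bar h(x)$ be the mean of $h$ over $x+A$. This averaging multiplies the $j$th Fourier coefficient by $\Lambda(2\pi R_0|j|/\ell)\ge\Lambda(d/e)$. Keeping only the first $m$ cells and applying (12) to $\bar h$, we find

$$\langle h,Ph\rangle\ge\frac1M\sum_{i=1}^m\bar h(x_i)^2\ge\frac{\Lambda(d/e)^2}{42}\|h\|^2 .$$

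The kernel $P/(n\sqrt M)$ is diffuse. Lemma 1 holds along every sequence of alternatives in $\mathcal H$, after passing to subsequences. Pearson's test therefore has efficiency at least

$$\frac{\Lambda(d/e)^2}{42}\lim_{n\to\infty}\left(\frac NM\right)^{1/2}=\frac{\Lambda(d/e)^2}{42}\left(\frac{\omega_dJ_0^d}{21m_0}\right)^{1/2}\asymp d^{-3/2}\gamma_*^d .\qquad\square$$

*Remark 1.* The two proofs explain why the bases differ. For average power under the flat spectrum, the ball used in Theorem 3(c) leads to about $\pi d(4/e\sqrt3)^dN$ cells, which is exponentially fewer than $N$. That partition sees a typical alternative but is blind to a large subspace of $V$. Minimum power requires cells small enough to see all of $V$, and this moves the relevant exponent $p'$ from $4$ to about $6.2$.

## 7. CONCLUDING DISCUSSION

For the alternatives studied here, a kernel has power that no choice of cells can recover. The loss is present on the line, where the best cell test needs at least 22% more observations than the optimal kernel test. In 16 dimensions it needs more than eight times as many. The binning index remains a useful description of degrees of freedom, but it does not identify a chi-squared test of comparable power.

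Theorem 2 also gives a design rule for those who wish to bin. Find one set that makes $\lambda(b,A)$ large, cover the space with its random translates, and weight the resulting cells as in Theorem 1. For the isotropic shapes of Theorem 3, balls give the best exponential rate.

Our results have several limits. They concern a simple null, with $n\to\infty$ before $d\to\infty$. They do not cover cells learned from the data, or statistics that multiply counts from different cells, which on a fine grid can approximate a kernel test. The cells we construct need not be convex or connected. We have not closed the factor of two in Theorem 2 or the polynomial gap in Theorem 4. The exact base for minimum power over a full Sobolev ball also remains open.

## APPENDIX: PROOFS OF LEMMA 1 AND PROPOSITION 1

*Proof of Lemma 1.* Centering compresses a kernel to the orthogonal complement of the constants. It does not increase the operator norm, multiplies the supremum by at most four, and lowers the squared norm by at most $2\|K\|_{op}^2$. We may therefore assume that $K$ is centered under $G$.

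Write $F=F_h$, and let $H$ be $K$ centered under $F$. Then

$$S(K)=\binom n2\langle h,Kh\rangle+(n-1)\sum_i\{Kh(X_i)-\langle h,Kh\rangle\}+\sum_{i<j}H_{ij},$$

where $H_{ij}=H(X_i,X_j)$. The middle term has variance at most $2n^3\|K\|_{op}\langle h,Kh\rangle=o(n^2\langle h,Kh\rangle)$.

Since $dF/dG\to1$ uniformly, $H$ is diffuse under $F$ with the same $\sigma$. Chebyshev's inequality settles the cases $\mu=\infty$ and $\sigma=0$. In the remaining case, Proposition 3.2 of de Jong (1987) gives a $N(0,\sigma^2)$ limit for the last term, provided that

$$n^2EH_{12}^4,\qquad n^3EH_{12}^2H_{13}^2,\qquad n^4EH_{12}H_{23}H_{34}H_{41}$$

all tend to zero. Nonnegative definiteness gives $\int H(x,y)^2dF(y)\le\|H\|_{op}H(x,x)$. The three quantities are therefore at most $n^2EH_{12}^2$ times $\sup H^2$, $n\|H\|_{op}\sup|H|$, and $n^2\|H\|_{op}^2$, respectively. Each tends to zero. □

*Proof of Proposition 1.* (a) Under the Gaussian prior, $n^2\langle h,Kh\rangle/2$ has mean $n^2\langle K,B\rangle/2$. Its variance is at most $n^4\|K\|_{op}^2\|B\|^2/2$, which tends to zero. Apply Lemma 1 conditionally on $h$, along subsequences. Taking $h=0$ gives the level.

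(b) We use a second moment argument of the kind in Janson (1995). Let $\mathcal L$ be the likelihood ratio of the mixture, let $h'$ be an independent copy of $h$, and let $\theta_j$ be the eigenvalues of $B$. Then

$$E_G\mathcal L^2\le\{1+o(1)\}\,Ee^{n\langle h,h'\rangle}=\{1+o(1)\}\prod_j(1-n^2\theta_j^2)^{-1/2}\to e^{\nu^2}.$$

If $\nu=0$, then $\mathcal L\to1$ in $L^2$, and the claim follows. Suppose $\nu>0$. By the proof of (a), $S(B)$ converges in law to $Z\sim N(0,\nu^2)$ under the null, and to $N(\nu^2,\nu^2)$ under the mixture. Put $\mathcal L_\infty=e^{Z-\nu^2/2}$. For bounded continuous $f$, expanding the square gives

$$\limsup E_G\{\mathcal L-f(S(B))\}^2\le E\{\mathcal L_\infty-f(Z)\}^2 .$$

The right side can be made arbitrarily small. Hence $E_G(\mathcal L-t)_+\to E(\mathcal L_\infty-t)_+$ for every $t>0$.

Any test of asymptotic level $\alpha$ has average power at most $t\alpha+E_G(\mathcal L-t)_++o(1)$. With $t=\exp(\nu z_\alpha-\nu^2/2)$, the limit of this bound is $\Phi(\nu-z_\alpha)$. Part (a) with $K=B$ gives attainment. □
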